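# Random Utility Models with Logit Binary Choices: the Range beyond the Smallest and Largest Extreme Value Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Carson, Sun and Sun (2024) compare random utility models with iid largest (LEVI) and smallest (SEVI) extreme value errors. The two models agree on every binary choice and drift apart as the number $J$ of alternatives grows. We determine how far this drift can go over all iid errors whose binary choices are exactly logit.

Give one of $J$ otherwise identical alternatives a fixed utility advantage $u>0$. Its share is of order $1/J$ under LEVI and $J^{-e^{-u}}$ under SEVI. The largest share in the class is $J^{-(2/\pi)\arcsin(e^{-u})}$, up to a power of $\log J$. More generally, when the error distribution may vary with $J$, we characterize all finite limits of $-\log(\text{share})/\log J$. They are the nonincreasing functions of $u$ that equal one at zero and extend to nonnegative superharmonic functions on a strip of width $\pi$. The own semi-elasticity at equal utilities is about $1$ under LEVI and $\log J$ under SEVI. Over the class, it ranges from $(4+o(1))/\log J$ to order $(\log J)^2$.

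The examples at both ends converge to SEVI in total variation and in every moment as $J\to\infty$. The skewness coefficient therefore does not determine the direction of the departure from logit. SEVI does keep one optimality property: a fixed distribution can beat its exponent by a fixed margin at infinitely many $J$, but not at all large $J$.

## 1 Introduction

In a random utility model (RUM), an agent selects the alternative with the largest sum of a systematic and a random component. Iid LEVI random components give the conditional logit model. Carson, Sun and Sun (2024), hereafter CSS, replace LEVI by its reflection, SEVI. Binary choices are unchanged, because the difference of two errors is logistic in both cases. Yet CSS find that in larger choice sets SEVI gives leaders larger shares and laggards smaller ones, and that it inflates logit coefficient estimates. They attribute these effects to skewness.

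Their comparison raises a question. If two iid models agree with logit on every pair, how different can they be on $J$ alternatives? In particular, does a researcher who reports both LEVI and SEVI predictions bracket the possibilities?

Consider a platform with $J$ equally attractive sellers. One seller improves its offer enough to win two out of three head-to-head comparisons with any rival, or worsens it enough to win one out of three. With logit binary choices, these are utility changes of $\pm\log 2$. Table 1 gives the seller's resulting share of the whole market.

**Table 1. Large-$J$ predictions of iid models with identical binary choices**

| Model | Share at $+\log 2$ | Share at $-\log 2$ | Semi-elasticity at $0$ |
|---|---|---|---|
| Least responsive | $1/J$ | $1/J$ | $4/\log J$ |
| LEVI | $2/J$ | $1/(2J)$ | $1$ |
| SEVI | $\frac{\sqrt\pi}{2}J^{-1/2}$ | $2J^{-2}$ | $\log J$ |
| Most responsive | $J^{-1/3}$ | $J^{-3}$ | $(\log J)^2$ |

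*The outer rows optimize over the error distribution separately for each entry and each $J$. In the last row, shares are given up to powers of $\log J$ and the semi-elasticity up to constants.*

The outer rows are results of this paper. The divergence found by CSS can be enlarged by a power of $J$, and we identify the exact power at which it stops.

First, binary logit restricts behavior in every finite choice set. An alternative with share $p$ has own semi-elasticity at most $4(1+\log(1/p))^2$. Its share after a utility increase obeys an explicit bound with an arcsine exponent.

Second, we characterize all large-market share curves on the logarithmic scale, allowing the distribution to depend on $J$. We also show that the arcsine exponent and the squared logarithm cannot be improved.

Third, the extreme examples all converge to SEVI. A distribution with nearly the skewness of SEVI can thus be far more responsive than SEVI, or far less responsive than LEVI.

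Fourth, SEVI is optimal in two restricted senses. No fixed distribution improves its exponent for a leader by a fixed margin at all large $J$. No log-concave density in the class improves the order of its semi-elasticity.

Section 2 reviews earlier work. Section 3 treats choice probabilities, and Section 4 treats elasticities and the logit quasi-maximum likelihood estimator (QMLE). Section 5 gives the two optimality results, and Section 6 concludes. All proofs are in the appendix.

## 2 Literature Review: a Historical Perspective

The link between pairs and larger choice sets goes back to the comparison of Thurstone's model with Luce's choice axiom. Yellott (1977) showed that logit behavior on triples forces iid errors to be LEVI, whereas logit behavior on pairs does not. Related non-uniqueness had been found for quotients of independent variables by Laha (1958) and Kotlarski (1962). Ewerhart and Serena (2025) study which laws arise as differences of iid terms.

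Anderson and de Palma (1999) studied the SEVI model as a "reverse" discrete choice model. CSS develop its estimation, identification and substitution patterns, and theirs is the work closest to ours. To our knowledge, sharp bounds on multinomial shares or elasticities over all iid errors with logistic differences have not been given.

A second literature fixes the error distribution and lets $J$ grow. Our semi-elasticity is the reciprocal of the markup formula of Perloff and Salop (1985), whose asymptotics Gabaix et al. (2016) derive under tail regularity conditions. Vojnović and Yun (2017) study how choice set size affects estimation accuracy. Here the tail is unknown and is restricted only through binary choices.

Several of our tools are classical. Multiplying a Fourier transform by a factor of modulus one is the standard ambiguity in phase retrieval (Akutowicz, 1956). The upper bounds use the two-constants theorem, as in quantitative analytic continuation (Trefethen, 2020). The squared logarithm comes from the extremal role of Chebyshev polynomials in Markov's inequality, used through a Jackson-type kernel. The main task is to realize these analytic extremes with nonnegative densities whose differences are exactly logistic.

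## 3 The Model: Choice Probabilities with Logit Binary Choices

### 3.1 The Binary-Logit Class

Utilities are $v_j+\varepsilon_j$ for $j=1,\dots,J$, where $J\ge2$. The errors are iid with CDF $F$, survival function $S=1-F$ and characteristic function $\varphi$. Let $\mathcal B$ be the set of $F$ for which $\varepsilon_1-\varepsilon_2$ is standard logistic. Equivalently,
$$|\varphi(t)|^2=\frac{\pi t}{\sinh \pi t}.\tag{1}$$
Each $F\in\mathcal B$ has a bounded continuous density $f$, since $\varphi$ is integrable.

For $v=(u,0,\dots,0)$, define the share of the first alternative and its exponent by
$$P_J^F(u)=\Pr\Big(u+\varepsilon_1>\max_{2\le j\le J}\varepsilon_j\Big),\qquad \psi_J^F(u)=-\frac{\log P_J^F(u)}{\log J}.$$
The own semi-elasticity at equal utilities is
$$\kappa_J(F)=(\log P_J^F)'(0)=J(J-1)\int f^2F^{J-2}\,dx.$$

Under LEVI, $P_J(u)=e^u/(e^u+J-1)$ and $\kappa_J=1-1/J$. SEVI has density $f_0(x)=\exp(x-e^x)$, so $e^{\varepsilon_j}$ is standard exponential. The maximum of $J-1$ such variables is distributed as a sum of independent exponentials with rates $1,\dots,J-1$. Hence
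$$P_J^{\rm SEVI}(u)=\prod_{k=1}^{J-1}\frac{k}{k+e^{-u}}\sim\Gamma(1+e^{-u})J^{-e^{-u}},\qquad \kappa_J^{\rm SEVI}=\sum_{k=2}^J\frac1k.$$

The class $\mathcal B$ contains a large family around SEVI. For a finite signed measure $\nu$ on $[0,\infty)$, put
$$\theta(\nu)=\int e^a\,|\nu|(da),\qquad T_\nu(y)=\int \exp(-ye^{-a})\,\nu(da).$$

**Proposition 1.** *Suppose that $\theta=\theta(\nu)\le1/4$ and that $e^{-y}+T_\nu(y)$ is convex on $[0,\infty)$. Let*
$$g(x)=-\frac{d}{dx}\big[\exp(-e^x)+T_\nu(e^x)\big].$$
*There is a distribution $F_\nu\in\mathcal B$ whose density satisfies*
$$(1-2\theta)g\le f_\nu\le(1+2\theta)g.\tag{2}$$
*The map $\nu\mapsto f_\nu$ is continuous from the norm $\theta$ to $L^1\cap L^\infty$. As $\theta\to0$, $F_\nu$ converges to SEVI in total variation and in every moment.*

Because (2) controls the relative error at every $x$, we can design the far right tail while keeping binary choices exactly logit.

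### 3.2 Bounds for Every Choice Set

For $u\ge0$, define
$$\alpha(u)=\frac2\pi\arcsin(e^{-u}).$$

**Theorem 2.** *Let $F\in\mathcal B$, and let $J$ and $v$ be arbitrary. Let $Q(u)$ be the choice probability of an alternative after $u$ is added to its utility, and let $p=Q(0)$. Then $0<p<1$, and*

*(a) $Q(u)\le 3\,(1+\log(1/p))^{1/2}\,p^{\alpha(u)}$ for all $u\ge0$;*

*(b) $Q'(0)/p\le4\,(1+\log(1/p))^2$.*

**Remark 1.** Neither bound involves $J$ or the rivals' utilities. Since $\alpha(\log2)=1/3$, doubling an alternative's odds in every pair raises its share from $p$ to at most $p^{1/3}$, apart from a logarithmic factor.

### 3.3 The Identified Set in Large Markets

Call $\psi:\mathbb R\to\mathbb R$ *attainable* if there are $F_J\in\mathcal B$ with $\psi_J^{F_J}(u)\to\psi(u)$ for every $u$. Let
$$\Sigma=\{z\in\mathbb C:|\operatorname{Im}z|<\pi/2\}.$$
Recall that a superharmonic function is lower semicontinuous, is not identically $+\infty$, and is at least its average over each small circle around a point.

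**Theorem 3.** *A function $\psi:\mathbb R\to\mathbb R$ is attainable if and only if*

*(i) $\psi$ is nonincreasing and $\psi(0)=1$; and*

*(ii) $\psi$ is the restriction to $\mathbb R$ of a nonnegative superharmonic function on $\Sigma$.*

**Remark 2.** Condition (i) holds in any iid model with continuous errors. Condition (ii) is everything that binary logit adds on this scale. LEVI corresponds to the constant function $1$. SEVI corresponds to $\operatorname{Re}e^{-z}$, which is positive on $\Sigma$ and vanishes on its boundary.

The next theorem gives the endpoints for a single share, with a more precise error term.

**Theorem 4.** *Fix $u>0$. As $J\to\infty$,*
$$\sup_{F\in\mathcal B}P_J^F(u)=J^{-\alpha(u)}(\log J)^{O(1)},\qquad \inf_{F\in\mathcal B}P_J^F(-u)=J^{-1/\alpha(u)}(\log J)^{O(1)},$$
*where the implied constants may depend on $u$. At the other ends,*
$$\inf_{F\in\mathcal B}P_J^F(u)\sim\frac1J\sim\sup_{F\in\mathcal B}P_J^F(-u).$$

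**Remark 3.** Strict convexity of $\arcsin$ on $[0,1]$ gives $\alpha(u)<e^{-u}$ for every $u>0$. SEVI therefore falls short of the extreme by a power of $J$, for both leaders and laggards.

## 4 Elasticities and the Logit QMLE

### 4.1 The Range of the Semi-Elasticity

**Theorem 5.** *There is an absolute constant $c>0$ such that, for all large $J$,*
$$c(\log J)^2\le\sup_{F\in\mathcal B}\kappa_J(F)\le4(1+\log J)^2.$$
*Moreover,*
$$\inf_{F\in\mathcal B}\kappa_J(F)=\frac{4+o(1)}{\log J}.$$

**Remark 4.** Every example used for Theorems 4 and 5 has the form $F_\nu$ with $\theta(\nu)\to0$. Its skewness coefficient therefore tends to the SEVI value, about $-1.14$. This includes the examples whose semi-elasticity tends to zero.

The failure of the LEVI–SEVI bracket does not require a large market.

**Proposition 6.** *For every $J\ge3$,*
$$\inf_{F\in\mathcal B}\kappa_J(F)<\kappa_J^{\rm LEVI}\qquad\text{and}\qquad\sup_{F\in\mathcal B}\kappa_J(F)>\kappa_J^{\rm SEVI}.$$

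### 4.2 On the Scale of the Logit QMLE

Following Ruud (1986), CSS give conditions under which a misspecified logit estimates $\beta_0$ up to scale. With weak Gaussian attributes, that scale is determined by $\kappa_J$.

**Proposition 7.** *Fix $J$ and $F\in\mathcal B$. Let $v_j=X_j\beta_0$, where the $X_j$ are iid standard normal row vectors independent of the errors. For all sufficiently small $\beta_0\ne0$, the population logit log-likelihood is maximized at $\delta\beta_0$ for a scalar $\delta$. As $\beta_0\to0$,*
$$\delta\to\frac{J}{J-1}\,\kappa_J(F).$$

In this limit, SEVI inflates the logit coefficients by about $\log J$. Over $\mathcal B$, the inflation can be of order $(\log J)^2$, and the coefficients can also shrink by a factor of about $(\log J)/4$.

## 5 Some Extensions

### 5.1 One Distribution for All Market Sizes

The extreme distributions above depend on $J$. We now hold the distribution fixed.

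**Theorem 8.** *(a) For every $F\in\mathcal B$ and $u>0$,*
$$\liminf_{J\to\infty}\psi_J^F(u)\ge\alpha(u),\qquad \limsup_{J\to\infty}\psi_J^F(u)\ge e^{-u}.$$

*(b) There is a single $F\in\mathcal B$ such that $\liminf_J\psi_J^F(u)=\alpha(u)$ for every $u>0$, and*
$$\limsup_{J\to\infty}\frac{\kappa_J(F)}{(\log J)^2}>0,\qquad \liminf_{J\to\infty}\kappa_J(F)\log J<\infty.$$
*It can be chosen arbitrarily close to SEVI in total variation and in any finite set of moments.*

Both inequalities in (a) are sharp. The first is attained in (b), and the second is attained by SEVI.

### 5.2 Log-Concave Random Components

**Proposition 9.** *Uniformly over $F\in\mathcal B$ with a log-concave density,*
$$\kappa_J(F)\le\Big(\frac{2}{\log2}+o(1)\Big)\log J.$$

SEVI has a log-concave density. It is thus asymptotically within a factor $2/\log2<2.89$ of the largest semi-elasticity in this subclass.

## 6 Conclusions and Further Research Directions

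LEVI and SEVI do not bracket the iid models that share their binary choices. Binary logit nevertheless imposes sharp restrictions: an arcsine law for share exponents, a squared-logarithm ceiling on semi-elasticities, and a superharmonic description of large-market share curves.

Theorem 2 and Proposition 6 apply at finite $J$. The matching examples are asymptotic, and some lose large powers of $\log J$. We make no claim about the numerical width of the identified set at the values of $J$ in the applications of CSS. Finding that width, the best constant in the $(\log J)^2$ bound, and the attainable curves under log-concavity are natural next steps.

## 7 Appendix of Proofs

Throughout, $L=\log J$, $\mathbb H=\{z:\operatorname{Re}z>0\}$, and $\delta_a$ is a unit mass at $a$. Positive constants $c,C$ may change from line to line. Splitting on whether $\max_{j\ge2}\varepsilon_j\le x$ gives, for all real $x$ and $u$,
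$$(1-JS(x))\,S(x-u)\le P_J(u)\le S(x-u)+e^{-(J-1)S(x)}.\tag{3}$$

### Proof of Proposition 1

We have $g=f_0*(\delta_0+\nu)$. The function $e^{-y}+T_\nu(y)$ is convex and tends to zero, so its negative derivative is nonnegative and nonincreasing. Therefore
$$0\le g(x+a)\le e^ag(x)\qquad(a\ge0).$$
Let $\check\nu$ be the reflection of $\nu$ about zero. The last inequality gives $|g*\check\nu^{*k}|\le\theta^kg$. Define
$$\xi=(\delta_0+\nu)*\sum_{k\ge0}(-1)^k\check\nu^{*k},\qquad f_\nu=f_0*\xi.$$
Then $|f_\nu-g|\le\theta g/(1-\theta)$. This proves (2) and shows that $f_\nu\ge0$.

The Fourier transform of $\xi$ is $(1+\hat\nu(t))/(1+\overline{\hat\nu(t)})$. It has modulus one and equals one at $t=0$. Hence $f_\nu$ is a probability density satisfying (1).

The series for $\xi$ converges geometrically in the submultiplicative norm $\int e^{|x|}|\xi|(dx)$. In that norm $\xi$ depends continuously on $\nu$, and $\xi-\delta_0$ has norm at most $2\theta/(1-\theta)$. The remaining assertions follow. ∎

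### Proof of Theorem 2

**Lemma A.** *Let $\varepsilon\sim F\in\mathcal B$, let $M$ be an independent real random variable, and put $Q(u)=\Pr(u+\varepsilon>M)$. Then $0<Q<1$ on $\mathbb R$, and $Q$ extends analytically to $\Sigma$ with*
$$|Q(z)|\le1+(\pi-2|\operatorname{Im}z|)^{-1/2}.\tag{4}$$
*For $b>1$, $x\in\mathbb R$ and $u\ge0$,*
$$Q(x+u)\le B_b\,Q(x)^{\alpha(bu)},\qquad B_b=1+\big(\pi(1-1/b)\big)^{-1/2}.\tag{5}$$

*Proof.* The function $Q$ is the CDF of $M-\varepsilon$, whose characteristic function has modulus at most $|\varphi|$. By (1) and Fourier inversion, its density extends analytically to $\Sigma$, and so does $Q$. If $Q$ took the value $0$ or $1$ on $\mathbb R$, it would be constant on a half-line and hence everywhere, which is impossible.

Write $|y|=\pi/2-d$. Integrating the inversion formula vertically gives
$$|Q(x+iy)-Q(x)|\le\frac1\pi\int_0^\infty|\varphi(t)|\frac{\sinh(t|y|)}{t}\,dt.$$
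Now $\sinh(t|y|)\le e^{-dt}\sinh(\pi t/2)$, and
$$|\varphi(t)|^2\sinh^2(\pi t/2)=\frac{\pi t}{2}\tanh\frac{\pi t}{2}\le\frac{\pi t}{2}.$$
Thus $|Q(x+iy)-Q(x)|\le(2d)^{-1/2}$, which proves (4).

Next consider $w\mapsto Q(x-b^{-1}\log\sin w)$ on $0<\operatorname{Re}w\le\pi/2$. Here $\sin w\in\mathbb H$, so (4) bounds the function by $B_b$. On $\operatorname{Re}w=\pi/2$, $\sin w$ is real and at least one, so the function is bounded by $Q(x)$. Apply the three-lines theorem on $\eta\le\operatorname{Re}w\le\pi/2$ at $w=\arcsin(e^{-bu})$, and let $\eta\downarrow0$. This gives (5). ∎

To prove the theorem, take $M$ to be the best rival's total utility minus the alternative's own systematic utility. Put $\ell=\log(1/p)>0$.

(a) We have
$$-u\alpha'(u)=\frac{2}{\pi}\frac{u}{\sqrt{e^{2u}-1}}\le\frac12.$$
With $b=1+1/\ell$, it follows that $\ell(\alpha(u)-\alpha(bu))\le\frac\ell2\log b\le\frac12$. By (5),
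$$Q(u)\le e^{1/2}\Big(1+\sqrt{(1+\ell)/\pi}\Big)p^{\alpha(u)}\le3\sqrt{1+\ell}\;p^{\alpha(u)}.$$

(b) On the half-disc $|s|\le1$, $\operatorname{Re}s\ge0$, (4) gives $|Q(s^2)|\le2$. On its diameter $s^2\le0$, so $|Q(s^2)|\le p$. The harmonic measure of the circular arc is
$$\omega(s)=\frac2\pi\arctan\frac{2\operatorname{Re}s}{1-|s|^2}\le\frac4\pi|s|.$$
The two-constants theorem gives $|Q(s^2)|\le p(2/p)^{\omega(s)}\le p\,e^{4(1+\ell)|s|/\pi}$. Cauchy's estimate on the circle $|z|=(1+\ell)^{-2}$ yields $Q'(0)\le e^{4/\pi}p(1+\ell)^2$. Finally, $e^{4/\pi}<4$. ∎

### Placing an Analytic Function in the Tail

Call $\nu$ *admissible* if it has compact support in $[0,\infty)$ and $T_\nu$ is convex on $[0,\infty)$. Then $T_\nu$ is nonnegative and nonincreasing. Sums of admissible measures are admissible.

Suppose $q(w)=\sum_{k=1}^nq_kw^k$ is real and nonnegative on $[0,1]$. For $\gamma>0$, set
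$$\nu=\gamma\sum_{k=1}^n\frac{q_k}{k^2}\,\delta_{\log(n/k)},\qquad\text{so that}\qquad T_\nu(y)=\gamma\int_{y/n}^\infty\Big(s-\frac yn\Big)q(e^{-s})\,ds.\tag{6}$$
This measure is admissible, and $\theta(\nu)\le\gamma n\sum_k|q_k|$.

**Lemma B.** *For every sufficiently large integer $N$ there is $y_0\ge N^3$ with the following property. For each analytic $H$ on $\mathbb H$ with $|H|\le1$, there is an admissible $\nu$ with $\theta(\nu)\le1/N$ such that, for $0<\zeta\le N$,*
$$N^{-61}\Big(\inf_{|z-\zeta|\le2N^{-2}}|H(z)|^2-e^{-N^2}\Big)\le T_\nu(y_0\zeta)\le\sup_{z\ge\zeta-N^{-2}}|H(z)|^2+e^{-N^2}.$$
*The infimum and supremum are over real $z>0$.*

*Proof.* Put $R=N^4$ and $G(w)=H(R(1-w)+1/R)$. This function is analytic and bounded by one on $|w|<1+R^{-2}$. Its $k$th Taylor coefficient therefore has modulus at most $(1+R^{-2})^{-k}$.

Let $G_*$ be its Taylor polynomial of degree $R^3$. On $[0,1]$ we have $|G_*-G|\le R^22^{-R}$, and hence
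$$\big||G_*|^2-|G|^2\big|\le e^{-N^2}.$$
For real $w$, $q(w)=w|G_*(w)|^2$ is a real polynomial of degree at most $n=2R^3+1$, with $\sum|q_k|\le n^2$. Use (6) with $\gamma=n^{-4}$, and put $y_0=n/R$. Then $\theta(\nu)\le1/n$.

At $y=y_0\zeta$, the integral in (6) runs over $s=t/R$ with $t\ge\zeta$. There $G(e^{-s})=H(z(t))$, where
$$z(t)=R(1-e^{-t/R})+1/R.$$
This function is positive and increasing, and $|z(t)-t|\le N^{-2}$ for $0\le t\le N+1$. The upper bound follows from $\int_\tau^\infty(s-\tau)e^{-s}ds\le1$ for $\tau\ge0$.

For the lower bound, keep only $t\in[\zeta,\zeta+N^{-2}]$. This is an $s$-interval of length $N^{-6}$ on which $e^{-s}\ge1/2$. The resulting factor is $n^{-4}N^{-12}/4$, which is at least $N^{-61}$ for large $N$. ∎

### Proof of Theorem 3

We use four published facts about planar domains. Polar sets are the null sets of potential theory, and they contain no intervals.

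* **(P1)** Let $w_n$ be subharmonic and locally uniformly bounded above, with $\limsup w_n\not\equiv-\infty$. The upper semicontinuous regularization of $\limsup w_n$ is subharmonic, and it equals $\limsup w_n$ outside a polar set (Ransford, 1995, Theorem 3.4.3).
* **(P2)** Let $U$ be superharmonic near $x\in\mathbb R$, and let $Z$ be polar. Then $U(x)$ is the lower limit of $U(t)$ as real $t\notin Z$ tends to $x$ from either one side. This holds because a segment is non-thin at its endpoints and polar sets are thin everywhere (Armitage and Gardiner, 2001, Chapter 7).
* **(P3)** Suppose subharmonic $w_n$ converge in $L^1_{\rm loc}$ to a subharmonic $w$. Then $\limsup_n\sup_Kw_n\le\sup_Kw$ for compact $K$, and $\limsup w_n=w$ almost everywhere (Hörmander, 1994, Theorem 3.2.13). By (P1), this equality holds outside a polar set.
* **(P4)** Every subharmonic function is an $L^1_{\rm loc}$ limit of functions $k^{-1}\log|h|$, with $k$ a positive integer and $h\not\equiv0$ analytic (Hörmander, 1994, Theorem 4.2.13).

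*Necessity.* Condition (i) is immediate. By (4), the functions $w_J=L^{-1}\log|P_J^{F_J}|$ are subharmonic and locally uniformly bounded above on $\Sigma$, with $\limsup w_J\le0$. By (P1), there is a nonnegative superharmonic $U$ that equals $\psi$ on $\mathbb R$ outside a polar set. By (P2), both one-sided limits of the monotone function $\psi$ at $x$ equal $U(x)$. Hence $\psi(x)=U(x)$ for every $x$.

*Sufficiency.* Let $\psi$ satisfy (i) and (ii), with extension $U$. Monotonicity and (P2) show that $\psi$ is continuous. By a diagonal argument, it suffices to approximate $\psi$ to any given accuracy on any interval $[-u_0,u_0]$, for all large $J$. Replacing $U$ by $(U+t\operatorname{Re}e^{-z})/(1+t)$ with small $t>0$, we may assume that $\psi$ is strictly decreasing.

Fix $\eta_0>0$. Choose $d\in(0,1)$ with $|\psi(u\pm d)-\psi(u)|\le\eta_0$ for $|u|\le u_0$. Then choose
$$0<\eta<\min\{\eta_0,\ \psi(-d)-1,\ 1-\psi(d)\}.$$

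*Step 1: a bounded analytic function.* The function $U(-\log z)$ is superharmonic on $\mathbb H$. Its restriction $\Lambda(\zeta)=\psi(-\log\zeta)$ to $(0,\infty)$ is continuous and increasing. By (P4), choose $w_n=k_n^{-1}\log|h_n|$ converging to $-U(-\log z)$ in $L^1_{\rm loc}$. For $0<a<b$,
$$\sup_{[a,b]}w_n\to-\Lambda(a).\tag{7}$$
The upper bound is (P3). For the lower bound, apply (P3) to an arbitrary subsequence, at points of $[a,b]$ that approach $a$ and avoid its exceptional polar set. By monotonicity in $a$ and continuity of $\Lambda$, (7) is uniform for $a$ in compact subsets of $(0,b)$.

For small $\epsilon>0$, let $m(z)=(z+\epsilon)/(1+\epsilon z)$. This map sends $\mathbb H$ into a compact disc in $\mathbb H$, and sends $[\zeta,\infty)$ onto $[m(\zeta),1/\epsilon)$. Choose $\epsilon$ so that $|\Lambda(m(\zeta))-\Lambda(\zeta)|\le\eta/3$ whenever $|\log\zeta|\le u_0+1$.

For large $n$, (P3) gives $w_n\le\eta/3$ on the disc. For large $n$, the error in (7) with $a=m(\zeta)$ and $b=1/\epsilon$ is also at most $\eta/3$ for these $\zeta$. Fix such an $n$, and put $k=k_n$ and $h=e^{-k\eta/3}h_n\circ m$. Then $|h|\le1$ on $\mathbb H$, and the continuous function
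$$\sigma(u)=-\frac1k\log\sup_{z\ge e^{-u}}|h(z)|$$
satisfies $|\sigma-\psi|\le\eta$ on $[-u_0-1,u_0+1]$.

*Step 2: a distribution.* Apply Lemma B with $N=\lceil L\rceil$ and $H=h^{\lceil L/(2k)\rceil}$. Let $F=F_\nu$ and $x_0=\log y_0$. The upper bound in the lemma gives
$$\limsup_J L^{-1}\log T_\nu(y_0e^{-u})\le-\sigma(u).$$
For any fixed $z\ge e^{-u}$ with $h(z)\ne0$, monotonicity and the lower bound give
$$\liminf_J L^{-1}\log T_\nu(y_0e^{-u})\ge\liminf_J L^{-1}\log T_\nu(y_0z)\ge k^{-1}\log|h(z)|.$$
Take the supremum over $z$. The term $\exp(-y_0e^{-u})$ is negligible because $y_0\ge L^3$. Integrating (2), we obtain
$$S(x_0-u)=J^{-\sigma(u)+o(1)}.$$
By monotonicity, this holds locally uniformly in $u$.

*Step 3: shares.* Since $\sigma(-d)>1>\sigma(d)$, we have $JS(x_0+d)\to0$, and $(J-1)S(x_0-d)\ge J^c$ for large $J$. Apply (3) at these two points. Uniformly for $|u|\le u_0$,
$$\sigma(u+d)-o(1)\le\psi_J^F(u)\le\sigma(u-d)+o(1).$$
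Hence $|\psi_J^F-\psi|\le3\eta_0$ on this interval for all large $J$. ∎

### The Extreme Examples

We allow a fixed background measure $\nu_0$, which is needed only for Theorem 8.

**Lemma C.** *Let $\nu_0$ be admissible with $\theta(\nu_0)\le1/20$. For each property below, there are admissible $\nu=\nu_J$ with $\theta(\nu_J)\to0$ such that $F=F_{\nu_0+\nu_J}$ has that property for all large $J$.*

*(a) $P_J(u)\ge J^{-\alpha(u)}L^{-C}$ for all $u\ge0$.*

*(b) For a given $u>0$, $P_J(-u)\le J^{-1/\alpha(u)}L^{C_u}$.*

*(c) $\kappa_J\ge cL^2$.*

*(d) $\kappa_J\le10/L$. If $\nu_0=0$, then also $\kappa_J\le(4+o(1))/L$ and $JP_J(u)\to1$ for every real $u$.*

*The constants $c$, $C$ and $C_u$ do not depend on $\nu_0$.*

*Proof.* Put $T_0(y)=e^{-y}+T_{\nu_0}(y)$. Since $\nu_0$ is admissible, $T_0$ and $-T_0'$ are nonnegative and decay exponentially in $y$.

*Parts (a) and (b).* Apply Lemma B to
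$$H(z)=\frac{\cosh(\frac N2\arccos z)}{\cosh(\pi N/4)}.$$
Because $\cosh$ is even, $H$ is analytic across $[1,\infty)$. It is bounded by one on $\mathbb H$, where $|\operatorname{Re}\arccos z|\le\pi/2$.

For $0<z\le1$, $H(z)$ is within a factor two of $e^{-(N/2)\arcsin z}$. For $z\ge1$, its numerator is $\cos(\frac N2\operatorname{arccosh}z)$. This has modulus at most one, and it is at least $\cos1$ when $z\le1+2N^{-2}$.

The function $\arcsin$ is Hölder continuous of order $1/2$ on $[0,1]$. So, uniformly for $0<\zeta\le1$, the infimum and supremum in Lemma B are both within constant factors of $e^{-N\arcsin\zeta}$. With $x_0=\log y_0$ and $N$ large, (2) gives
$$S(x_0)\le Ne^{-\pi N/2},\qquad S(x_0-u)\ge N^{-62}e^{-\pi N\alpha(u)/2}\quad(u\ge0).\tag{8}$$

For (a), take the smallest positive integer $N$ with $Ne^{-\pi N/2}\le1/(2J)$. Then $\pi N/2=L+O(\log L)$. The lower bound in (3) at $x=x_0$ proves the claim.

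For (b), take the largest $N$ with $(J-1)N^{-62}e^{-\pi N\alpha(u)/2}\ge2N$. Then $\pi N\alpha(u)/2=L+O(\log L)$. The upper bound in (3) at $x=x_0-u$, together with (8), gives
$$P_J(-u)\le Ne^{-\pi N/2}+e^{-2N}\le J^{-1/\alpha(u)}L^{C_u}.$$

*Part (c).* Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and put
$$D(z)=\frac{\mathsf T_m(z)-1}{m^2(z-1)},\qquad q(w)=wD(4w-1)^3.$$
The polynomial $D$ is nonnegative on $[-1,\infty)$, so $q\ge0$ on $[0,1]$. Cauchy's estimate on $|w|=1$ gives $\sum|q_k|\le A^m$ for an absolute $A>1$.

On $[-1,1]$ we have $|\mathsf T_m|\le1$, $|\mathsf T_m'|\le m^2=\mathsf T_m'(1)$ and $|\mathsf T_m''|\le m^4/3$. On that interval, therefore,
$$1-\frac{m^2(1-z)}6\le D(z)\le\min\Big\{1,\frac{2}{m^2(1-z)}\Big\}.$$
Let $\chi(\tau)=q(e^{-\tau}/2)$. These bounds give $\chi\ge c$ on $[0,m^{-2}]$ and $\chi(\tau)\le C\min\{1,(m^2\tau)^{-3}\}$ for $\tau>0$. Hence
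$$I=\int_0^\infty\tau\chi(\tau)\,d\tau\asymp m^{-4},$$
and at least a fixed fraction of $I$ comes from $[0,m^{-2}]$.

Take $m=\lfloor L/(2\log A)\rfloor$ and $n=\lceil L^2\rceil$, and use (6) with $\gamma=1/(JI)$. Then $\theta(\nu)=O(L^6J^{-1/2})$. For $y_1=n\log2$ and $y_2=y_1+n/m^2$,
$$T_\nu(y_1)=\frac1J,\qquad T_\nu(y_1)-T_\nu(y_2)=\frac1{JI}\int_0^\infty\min(\tau,m^{-2})\chi(\tau)\,d\tau\ge\frac cJ.$$
For large $J$ we also have $T_0(y_1)\le1/J$. By (2), $S(\log y_1)\le3/J$, and $F$ puts mass at least $c/(2J)$ on $[\log y_1,\log y_2]$. This interval has length at most $2/m^2$. The Cauchy–Schwarz inequality gives
$$\kappa_J\ge J(J-1)\Big(1-\frac3J\Big)^{J-2}\Big(\frac c{2J}\Big)^2\frac{m^2}{2}\ge c'L^2.$$

*Part (d).* Put $a_1=2\log L$, $b=L-3\log L$ and $w(a)=(2/a)1\{1\le a\le b\}$. Define
$$\nu(da)=J^{-1}\big[4L\,\delta_{a_1}(da)+w(a-a_1)\,da\big].$$
This measure is positive, hence admissible, and $\theta(\nu)=O(1/L)$. Write $\bar\theta=\theta(\nu_0+\nu)$ and $\rho=(1-2/J)(1-2\bar\theta)$. For large $J$, $\bar\theta\le1/10$ and $\rho\ge4/5$.

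Let $X$ be a SEVI variable and write $x=a_1+t$. Then $JT_\nu(e^x)=V_1(t)+V_2(t)$, where
$$V_1(t)=4L\exp(-e^t),\qquad V_2(t)=\int w(a)\Pr(X>t-a)\,da.$$
We have $V_2(t)\ge2\log b-2E\log\max(1,t-X)$. By Jensen's inequality,
$$e^{-V_2(t)}\le\big((t_++C)/b\big)^2.\tag{9}$$
With $g_0(x)=-e^xT_0'(e^x)$, (2) gives
$$F(x)^{J-2}\le e^{-\rho(V_1(t)+V_2(t))},\qquad Jf(x)\le(1+2\bar\theta)\big(Jg_0(x)+|V_1'(t)|+|V_2'(t)|\big).$$

Define $\|h\|_s^2=\int h(t-s)^2e^{-\rho(V_1(t)+V_2(t))}dt$. We bound the three terms uniformly for $s$ in a fixed bounded interval.

For the first term, $V_1\ge3L$ on $t\le-2$, so the weight there is at most $J^{-12/5}$. On $t>-2$, the integral of $g_0(a_1+t-s)^2$ is $O(e^{-cL^2})$. Thus
$$\|Jg_0(a_1+\cdot)\|_s^2=O(J^{-2/5}).$$

For the second term, $|V_1'|=4Lf_0$, so (9) gives $\|V_1'\|_s^2=O(L^{2-2\rho})$. At $s=0$ we can do better, because
$$(V_1')^2e^{-\rho V_1}=e^{2t}V_1^2e^{-\rho V_1}\le Ce^{2t}V_1^{1/2}.$$
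Together with (9), this gives $\|V_1'\|_0^2=O(L^{1/2-2\rho})=o(1/L)$.

For the third term, $V_2'(t)^2\le E\,w(t-X)^2$ by Jensen's inequality. Using (9) and $EX^2<\infty$,
$$\|V_2'\|_s^2\le\frac4{b^{2\rho}}\int_1^b\frac{(a+C)^{2\rho}}{a^2}\,da=\frac{4+o(1)}{(2\rho-1)L}.$$

Now set $\mathcal A(s)=J^2\int f(x-s)^2F(x)^{J-2}dx$. The triangle inequality gives
$$\kappa_J\le\mathcal A(0)\le\frac{(1+2\bar\theta)^2(4+o(1))}{(2\rho-1)L}\le\frac{10}L.$$
If $\nu_0=0$, then $\bar\theta$ and $1-\rho$ are $O(1/L)$. In that case $\mathcal A(0)\le(4+o(1))/L$ and $\mathcal A(s)=O(1)$. By the Cauchy–Schwarz inequality,
$$JP_J'(s)=J(J-1)\int f(x-s)f(x)F(x)^{J-2}dx\le\sqrt{\mathcal A(s)\mathcal A(0)}=O(L^{-1/2}).$$
Integrating from $0$ to $u$ proves $JP_J(u)\to1$. ∎

### Proof of Theorem 4

Theorem 2(a) with $p=1/J$ gives $P_J(u)\le3\sqrt{1+L}\,J^{-\alpha(u)}$.

Now apply it with $p=P_J(-u)=e^{-\ell}$, so that $Q(u)=1/J$. This gives
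$$\alpha(u)\ell\le L+\log3+\tfrac12\log(1+\ell),$$
and hence $\ell\le L/\alpha(u)+O(\log L)$ uniformly over $\mathcal B$.

Lemma C(a) and (b), with $\nu_0=0$, give the matching examples. The last assertion follows from $P_J(-u)\le1/J\le P_J(u)$ and Lemma C(d). ∎

### Proof of Theorem 5

By Theorem 2(b) and Lemma C(c) and (d), only the lower bound on the infimum remains.

Let $x_*$ be a median of $F$. For $d>0$,
$$\tfrac12S(x_*+d)\le\Pr(\varepsilon_1-\varepsilon_2>d)\le e^{-d}.$$
Take $d=L+\log L$. On $[x_*,x_*+d]$, the function $F^{J/2}$ rises from $2^{-J/2}$ to at least $1-1/L$. By the Cauchy–Schwarz inequality,
$$\kappa_J=4\Big(1-\frac1J\Big)\int\big[(F^{J/2})'\big]^2dx\ge\frac{4-o(1)}{L+\log L},$$
uniformly over $\mathcal B$. ∎

### Proof of Proposition 6

Fix $a>0$, and put $\lambda=e^{-a}$ and $r=(1-\lambda/2)/(1-\lambda)>1$. For small $t$ of either sign, let
$$\nu_t=t\,\delta_a+4|t|^r\delta_{a+\log2}.$$
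With $s=|t|e^{(1-\lambda)y}$, the second derivative of $e^{-y}+T_{\nu_t}(y)$ is at least $e^{-y}(1-\lambda^2s+\lambda^2s^r)\ge0$. Proposition 1 therefore applies. Its series gives, in $L^1\cap L^\infty$,
$$f_{\nu_t}=f_0+t\,\Delta f_0+o(t),\qquad\text{where }\Delta h(x)=h(x-a)-h(x+a).$$
Let $F_0$ be the SEVI CDF. The derivative of $\kappa_J(F_{\nu_t})$ at $t=0$ is
$$J(J-1)\int\big[2f_0F_0^{J-2}\Delta f_0+(J-2)f_0^2F_0^{J-3}\Delta F_0\big]dx.$$
As $a\to\infty$, $\Delta f_0\to0$ and $\Delta F_0\to-1$, pointwise and boundedly. For $J\ge3$, the derivative is therefore nonzero when $a$ is large. Hence $\kappa_J$ takes values on both sides of its SEVI value.

The class $\mathcal B$ is closed under reflection. The same calculation for the reflected densities proves the claim for LEVI. ∎

### Proof of Proposition 7

Let $p_j^F(v)$ be the choice probabilities. Their own derivatives are bounded and continuous. For $Z\sim N(0,I_J)$, define
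$$h_F(\sigma)=E\sum_j\partial_jp_j^F(\sigma Z).$$
This function is continuous, and $h_F(0)=\kappa_J(F)>0$. Gaussian integration by parts gives $E\sum_jX_j'p_j^F(X\beta)=\beta\,h_F(\|\beta\|)$. The population logit first-order condition is therefore
$$\beta\,h_{\rm LEVI}(\|\beta\|)=\beta_0\,h_F(\|\beta_0\|).$$
For small $\beta_0$, the intermediate value theorem gives a solution $\beta=\delta\beta_0$ that tends to zero with $\beta_0$. It is the unique maximizer by strict concavity. Finally, $\delta\to h_F(0)/h_{\rm LEVI}(0)=\kappa_J(F)/(1-1/J)$. ∎

### Proof of Theorem 8

(a) The first inequality follows from Theorem 2(a). For the second, let $K(x)=-\log S(x)$ and let $x_*$ be a median. Apply (5) with $M=0$. For $x>x_*$,
$$\tfrac12\le B_b\,S(x)^{\alpha(b(x-x_*))}.$$
Since $\alpha(t)\ge(2/\pi)e^{-t}$, it follows that
$$K(x)=O(e^{bx})\quad\text{as }x\to\infty,\text{ for every }b>1.\tag{10}$$

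Suppose $P_J(u)\ge J^{-r}$ for all large $J$, where $0<r<e^{-u}$. For large $x$, take $J=1+\lceil K(x)/S(x)\rceil$. Then $\log J\sim K(x)$, and (3) gives
$$J^{-r}\le S(x-u)+S(x)\le2S(x-u).$$
Fix $r'\in(r,e^{-u})$. We obtain $K(x-u)\le r'K(x)$ for all large $x$. Thus $K(x_1+ku)\ge K(x_1)(r')^{-k}$ for some $x_1$ and all $k\ge0$. This contradicts (10) when $b>1$ is chosen with $e^{bu}<1/r'$.

(b) Fix $\tau_1\in(0,1/20]$. We choose measures $\nu^{(i)}$ and increasing sizes $J_i$ inductively, cycling through parts (a), (c) and (d) of Lemma C.

At step $i$, use the background $\sum_{k<i}\nu^{(k)}$. Take $J_i$ so large that the relevant property holds and $\theta(\nu^{(i)})\le2^{-i}\tau_i$.

Then choose $\tau_{i+1}\le\tau_i$ so small that any further perturbation of norm at most $\tau_{i+1}$, within the family of Proposition 1, changes $\kappa_{J_i}$ and each $P_{J_i}(u)$, $u\ge0$, by at most a factor two. The continuity in Proposition 1 makes this possible. The choice is uniform in $u$, because $P_{J_i}(u)\ge1/J_i$ and shares change by at most $J_i$ times the $L^1$ distance between densities.

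The sum $\nu=\sum_i\nu^{(i)}$ has $\theta(\nu)\le\tau_1$, and $T_\nu$ is convex. The distribution $F_\nu$ satisfies each of the three properties, up to a factor two, along an infinite subsequence. Together with part (a), this proves the stated limits. Closeness to SEVI follows by taking $\tau_1$ small. ∎

### Proof of Proposition 9

The share $P_J(u)$ is the integral over $\varepsilon$ of
$$1\{u+\varepsilon_1\ge\varepsilon_j\text{ for all }j\ge2\}\prod_jf(\varepsilon_j),$$
which is jointly log-concave in $(u,\varepsilon)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log P_J$ is concave. Therefore
$$\kappa_J\le\frac{\log P_J(0)-\log P_J(-\log2)}{\log2}.$$
Here $\log P_J(0)=-L$. By Theorem 4 and $\alpha(\log2)=1/3$, we have $-\log P_J(-\log2)\le3L+O(\log L)$ uniformly over $\mathcal B$. ∎
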